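\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\One}{\mathbf{1}}

\begin{document}

\title{Limits to the Emergence of Threshold Equilibria in Online Content Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users of online platforms are often assumed to access a content once its viewcount passes a threshold. Altman et al.\ obtained this behavior as a Wardrop equilibrium for linear and exponential push curves, a common belief, and deviations restricted to thresholds. We determine how far the result extends when a user may deviate to any function of the viewcount. We keep their fluid model with fixed lifetime, in which quality sets the speed along a push curve, and allow any smooth curve with positive derivative $f$. With a common belief, threshold equilibria exist for all parameter values if and only if $f(y)/y$ is nonincreasing. For Bass curves this means an imitation-to-innovation ratio of at most $(2+\sqrt3)e^{\sqrt3}$. With two qualities and heterogeneous beliefs, the exact condition is concavity of $yf(y)$. The exponential model meets it precisely when the larger push rate times the lifetime is at most $2$. Finally, take a common belief and two qualities with push rates $b<g$. Some threshold always keeps the gain from deviating within $b/(b+2g)$ per unit of lifetime, and we construct bursty curves showing that no fixed number of thresholds guarantees less. On these curves, for sufficiently optimistic users, any fixed number of thresholds also incurs more loss than every equilibrium, by a factor tending to $g/b$. This factor is the largest possible.
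\end{abstract}

\begin{IEEEkeywords}
Content popularity, Threshold policies, Social learning, Wardrop equilibria, Lower bounds
\end{IEEEkeywords}

\section{Introduction}

A user who comes across an online video often knows little about it besides its number of views. Part of this number comes from promotion by the provider, the \emph{push} mechanism. The rest comes from earlier users who faced the same decision as she does, the \emph{pull} mechanism. A standard description of her behavior, going back to Granovetter~\cite{Gran}, is that she joins once enough others have done so.

Altman, De Pellegrini, El-Azouzi, Miorandi and Jimenez~\cite{Alt} asked whether such thresholds can be derived from rational choice. They formulated a game among pull users, in which good contents are pushed faster than bad ones, and computed its symmetric threshold equilibria. Their analysis has three restrictions. The push curve is linear or exponential, although they observe sigmoid curves in YouTube data. All users hold the same belief, whereas Granovetter's thresholds differ between individuals. And a deviating user must herself use a threshold.

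The last restriction matters for the question being asked. A user meets a content at a given viewcount with probability proportional to the time the content spends there. A range of viewcounts that good contents cross quickly is therefore bad news, even if it lies high, and she may wish to skip it. To show that thresholds emerge, one has to offer her this option and prove that she declines it.

\paragraph*{Novel contribution}
We allow all policies based on the viewcount and find the exact limits of threshold behavior in the fixed-lifetime model of~\cite{Alt}. A content with push rate $\mu$ has $F(\mu t)$ push views at time $t$, where $f=F'$ is positive and smooth. The conditions below concern the part of the curve that the fastest content covers in its lifetime.

With a common belief, a threshold equilibrium exists for all parameters exactly when $f(y)/y$ is nonincreasing, for any finite number of qualities (Thm.~\ref{thm:common}). The boundary is thus quadratic growth, and it divides the sigmoid Bass curves at an explicit constant.

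With two qualities and heterogeneous beliefs, the exact condition is that $yf(y)$ be concave. If users with equal beliefs must share a threshold, it must also be nondecreasing (Thm.~\ref{thm:het}). The exponential model of~\cite{Alt} fails both tests for long lifetimes.

For two qualities and a common belief, we then compute the worst case over all curves. Threshold behavior can be almost a third of the lifetime away from equilibrium, and no fixed number of thresholds improves the worst case (Thm.~\ref{thm:gap}). We also find the exact worst-case factor by which thresholds increase the users' loss (Thm.~\ref{thm:loss}).

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:common} treats a common belief and Sec.~\ref{sec:het} heterogeneous beliefs. The quantitative bounds are in Sec.~\ref{sec:burst}. Earlier work is discussed in Sec.~\ref{sec:rel}, and Sec.~\ref{sec:concl} concludes.

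\section{System Model}\label{sec:model}

A \emph{push curve} is a function $F(y)=\int_0^y f$, with $f$ positive and $C^2$ on $[0,\infty)$. A content has lifetime $\tau>0$ and quality $\theta\in\{1,\dots,d\}$. It has $F(\mu_\theta t)$ push views at time $t$, where $0<\mu_1<\dots<\mu_d$. Pull users come across it at rate $\lambda>0$. In~\cite{Alt} these rates are written $\lambda_{ps}(\theta)$ and $\lambda_{pu}$, and $F(y)$ is $y$ or $N(1-e^{-y})$.

If a fraction $\sigma(x)$ of the pull users access contents with viewcount $x$, the viewcount obeys
\begin{equation}\label{eq:dyn}
\dot X_\theta=\mu_\theta f(\mu_\theta t)+\lambda\sigma(X_\theta),\qquad X_\theta(0)=0 .
\end{equation}
We call $L=\mu_d\tau$ the \emph{span}. Only the values of $f$ on $[0,L]$ affect utilities. Within a given game we may therefore alter $f$ beyond $L$ and assume that it is Lipschitz, bounded, and bounded away from zero.

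Let $t_\theta(x)$ be the time at which viewcount $x$ is reached. Define the \emph{phase} and the \emph{speed} at $x$ by
\[
u_\theta(x)=\mu_\theta t_\theta(x),\qquad
v_\theta(x)=\mu_\theta f(u_\theta(x))+\lambda\sigma(x).
\]
Then \eqref{eq:dyn} is equivalent to
\begin{equation}\label{eq:phase}
u_\theta'(x)=\frac{1}{f(u_\theta(x))+\lambda\sigma(x)/\mu_\theta},\qquad u_\theta(0)=0 .
\end{equation}
The right side is bounded and Lipschitz in $u_\theta$, so there is a unique absolutely continuous solution for every Borel $\sigma$ with values in $[0,1]$. Gronwall's inequality gives a constant $K$ such that, for any two such functions,
\begin{equation}\label{eq:cont}
|u_\theta(x)-\tilde u_\theta(x)|\le Ke^{Kx}\int_0^x|\sigma-\tilde\sigma| .
\end{equation}
Quality $\theta$ is \emph{alive} at $x$ if $t_\theta(x)<\tau$.

\subsection*{Game model}

\emph{Players:} the pull users form a continuum of mass one, divided into finitely many classes. Class $i$ gives quality $\theta$ a weight $r_i(\theta)$, its prior probability times its value. Better contents are the desirable ones: for some quality $\theta_i$, we have $r_i(\theta)\le0$ when $\theta<\theta_i$ and $r_i(\theta)\ge0$ when $\theta>\theta_i$.

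\emph{Strategies:} a \emph{policy} is a Borel map $s:[0,\infty)\to\{0,1\}$, where $s(x)=1$ means access at viewcount $x$. The \emph{threshold} $\beta$ is the policy $\One\{x\ge\beta\}$. A \emph{$k$-threshold policy} is a right-continuous step function with at most $k$ jumps. A \emph{profile} assigns policies to users in a jointly measurable way, and its \emph{aggregate} $\sigma$ is their average.

\emph{Utilities:} a single user does not affect $\sigma$. In class $i$ she obtains
\[
U_i(\sigma,s)=\sum_\theta r_i(\theta)\int_0^\tau s(X_\theta(t))\,dt=\int_0^\infty sD_i\,dx ,
\]
where
\[
D_i(x)=\sum_\theta r_i(\theta)q_\theta(x),\qquad
q_\theta(x)=\frac{\One\{t_\theta(x)<\tau\}}{v_\theta(x)} .
\]
So $s$ is a best response if and only if, almost everywhere, $s=1$ where $D_i>0$ and $s=0$ where $D_i<0$.

A profile is an \emph{equilibrium} if almost every user plays a best response among all policies. It is a \emph{threshold equilibrium} if, in addition, all users play thresholds. It is \emph{symmetric} if users in the same class play the same policy.

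A game is \emph{binary} if it has two qualities $B,G$, with push rates $b<g$, and each class has weights $-\pi_B,\pi_G$ for some positive belief with $\pi_B+\pi_G=1$. The \emph{odds} of the class are $\rho=\pi_G/\pi_B$. Where both qualities are alive,
\begin{equation}\label{eq:sign}
D=\frac{\pi_B}{v_G}(\rho-R),\qquad R:=\frac{v_G}{v_B}.
\end{equation}
A \emph{basic} game is a binary game with one class. On threshold policies its utility is that of~\cite{Alt}.

\subsection*{Preliminary facts}

Whenever we compare two qualities, also in a game with $d>2$, we call them $B,G$ and write
\[
u=u_G,\qquad w=u_B,\qquad A_\theta(x)=\int_0^x\sigma\,dt_\theta .
\]

\begin{lemma}\label{lem:comp}
For every aggregate $\sigma$:
\begin{itemize}
\item[i.] $u\ge w$, and $\lambda(A_B-A_G)=F(u)-F(w)\ge0$;
\item[ii.] in a binary game, no positive threshold is a best response for a class with $\rho>g/b$.
\end{itemize}
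\end{lemma}
\begin{proof}
By \eqref{eq:phase}, $w'\le1/(f(w)+\lambda\sigma/g)$. Hence $(w-u)'\le K|w-u|$ for some $K$, and Gronwall's inequality gives $(w-u)^+=0$. Integrating \eqref{eq:dyn} gives $x=F(u_\theta)+\lambda A_\theta$ for both qualities, which proves i.

For ii., note that $R\le\max\{1,gf(u)/(bf(w))\}$, and this bound tends to $g/b$ as $x\to0$. By \eqref{eq:sign}, $D>0$ near $0$.
\end{proof}

The next fact is the classical preservation of single crossing under a monotone likelihood ratio~\cite{KR}.

\begin{lemma}\label{lem:sc}
Let $q_\theta\ge0$ and $\sum_\theta r_i(\theta)q_\theta\ge0$. If $\kappa_\theta\ge0$ is nondecreasing in $\theta$, then $\sum_\theta r_i(\theta)q_\theta\kappa_\theta\ge0$.
\end{lemma}
\begin{proof}
Each term $r_i(\theta)q_\theta(\kappa_\theta-\kappa_{\theta_i})$ is nonnegative.
\end{proof}

\begin{lemma}\label{lem:exist}
Every basic game has a symmetric equilibrium in $k$-threshold policies, for some finite $k$.
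\end{lemma}
\begin{proof}
If $\rho\le g/b$, take the threshold $F(b\tau)$. Below it $u=w$, so $R=g/b$ and $D\le0$. Above it $B$ is not alive, so $D\ge0$.

If $\rho>g/b$, put $\gamma=\lambda(\pi_G-\pi_B)>0$ and $\Phi=\pi_Gbf(w)-\pi_Bgf(u)$. While both qualities are alive, $D$ has the sign of $\Phi+\gamma\sigma$, and $\Phi(0)>0$. Solve \eqref{eq:phase} forward, starting with $\sigma=1$. Switch to $\sigma=0$ when $\Phi$ reaches $-\gamma$, and back to $1$ when it reaches $0$. As $\Phi$ is Lipschitz, finitely many switches occur before one quality expires. From there on, set $\sigma=1$ if $B$ has expired and $\sigma=0$ otherwise. Then $D\ge0$ where $\sigma=1$ and $D\le0$ where $\sigma=0$.
\end{proof}

\begin{remark}
If only threshold deviations are allowed, every basic game has a symmetric threshold equilibrium, whatever the curve. The case $\rho\le g/b$ was just treated. If $\rho>g/b$ and everyone plays $0$, moving to $\beta$ gains
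\[
\pi_B\min\{t_B(\beta),\tau\}-\pi_G\min\{t_G(\beta),\tau\}\le0,
\]
since $t_B\le(g/b)t_G$. The restricted test thus cannot detect the failures in basic games found below, and our results do not contradict those of~\cite{Alt}.
\end{remark}

\section{Common Belief}\label{sec:common}

Suppose that all users play the threshold $\alpha=F(z)$. Then
\begin{equation}\label{eq:thr}
X_\theta(t)=F(\mu_\theta t)+\lambda(t-z/\mu_\theta)^+ .
\end{equation}
Fix $x>\alpha$. We have $x=F(u_\theta)+(\lambda/\mu_\theta)(u_\theta-z)$. Eliminating $\lambda/\mu_\theta$ expresses all the speeds at $x$ through one function:
\begin{equation}\label{eq:H}
v_\theta=\mu_\theta H(u_\theta),\qquad H(y)=f(y)+\frac{x-F(y)}{y-z}.
\end{equation}
Its derivative is
\begin{equation}\label{eq:dH}
H'(y)=f'(y)-\frac{H(y)}{y-z}.
\end{equation}
Conversely, any two nearby phases occur in some game.

\begin{lemma}\label{lem:real}
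Let $0<w_0<L$, $c>0$ and $x_0=F(w_0)+cw_0$. For every $u_0>w_0$ close enough to $w_0$, there are $b<g$, $\lambda$ and $\tau=L/g$ such that, under $\sigma\equiv1$, both qualities are alive at $x_0$, with $w(x_0)=w_0$ and $u(x_0)=u_0$.
\end{lemma}
\begin{proof}
Take $\lambda=1$, $b=1/c$ and $g=u_0/(x_0-F(u_0))$. By \eqref{eq:thr} with $z=0$, the phases are as claimed. As $u_0\downarrow w_0$ we have $g\downarrow b$, so eventually $u_0<L=g\tau$ and $w_0<bL/g=b\tau$.
\end{proof}

\begin{thm}\label{thm:common}
Fix a push curve $F$ and a span $L$. The following are equivalent:
\begin{itemize}
\item[i.] $yf'(y)\le f(y)$ on $[0,L]$;
\item[ii.] every one-class game with this curve and span has a symmetric threshold equilibrium;
\item[iii.] every basic game with this curve and span has a threshold equilibrium.
\end{itemize}
\end{thm}
\begin{proof}
\emph{i.\ implies ii.} Define
\[
S(y)=\sum_\theta r(\theta)\,\One\{y<\mu_\theta\tau\}/\mu_\theta .
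\]
This step function is right-continuous and $S(L)=0$, so there is a least $z\ge0$ with $S(z)\ge0$. Let all users play $\alpha=F(z)$. At $x=F(y)<\alpha$ we have $D(x)=S(y)/f(y)<0$.

Now fix $x>\alpha$. Since \eqref{eq:thr} increases with $\mu_\theta$, any quality above one that is alive at $x$ is also alive. The phases of the living qualities are nondecreasing in $\theta$ by Lemma~\ref{lem:comp}. They lie in the interval $\{y\in(z,L):F(y)<x\}$. On this interval $H\ge f$, so \eqref{eq:dH} gives $H'\le f'-f/y\le0$.

Put $\kappa_\theta=1/H(u_\theta)$ for the living qualities and $\kappa_\theta=0$ for the others. Then $\kappa_\theta$ is nondecreasing, and
\[
D(x)=\sum_\theta r(\theta)\,\frac{\One\{z<\mu_\theta\tau\}}{\mu_\theta}\,\kappa_\theta\ge0
\]
by Lemma~\ref{lem:sc}. Hence $\alpha$ is a best response to itself.

\emph{ii.\ implies iii.} This is immediate.

\emph{iii.\ implies i.} If i.\ fails, there are $w_0\in(0,L)$ and $c>0$ with $w_0f'(w_0)>f(w_0)+c$. Take $x=x_0=F(w_0)+cw_0$ and $z=0$ in \eqref{eq:H}. Then $H(w_0)=f(w_0)+c$, so $H'(w_0)>0$. Apply Lemma~\ref{lem:real} with $u_0$ such that $H(u_0)>H(w_0)$, and choose odds satisfying
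\[
\frac gb<\rho<\frac gb\cdot\frac{H(u_0)}{H(w_0)} .
\]
By Lemma~\ref{lem:comp}.ii, a threshold equilibrium must have $\sigma\equiv1$. But then $R(x_0)>\rho$, so $D<0$ near $x_0$ and the threshold $0$ is not a best response.
\end{proof}

Condition i.\ holds for every concave curve. In particular, the linear and exponential models always have a threshold equilibrium that resists all deviations. For existence, the hypothesis $\lambda_{ps}(G)N\le\lambda_{pu}$ of~\cite[Thm.~2]{Alt} is not needed. Some convexity is also tolerated: $F(y)=(1+y)^p-1$, with $p>0$, satisfies i.\ for all spans exactly when $p\le2$.

We can now treat the sigmoid dynamics set aside in~\cite[Remark~1]{Alt}. Let push users recruit one another as in the Bass model~\cite{Bass}, with ratio $\nu\ge0$ between the imitation and innovation coefficients. Then
\[
F(y)=N\,\frac{1-e^{-y}}{1+\nu e^{-y}} .
\]
This is the exponential curve for $\nu=0$, and it is sigmoid for $\nu>1$.

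\begin{cor}
All one-class games with this curve have a threshold equilibrium if and only if
\[
\nu\le(2+\sqrt3)\,e^{\sqrt3}\approx21.09 .
\]
\end{cor}
\begin{proof}
Here $f'/f=(\nu-e^y)/(\nu+e^y)$, so condition i.\ reads $\nu(y-1)\le e^y(y+1)$. It holds for $y\le1$. For $y>1$, the logarithmic derivative of $e^y(y+1)/(y-1)$ is $1-2/(y^2-1)$. The minimum is therefore at $y=\sqrt3$, and it has the stated value.
\end{proof}

A Bass curve counts the new cases in a logistic epidemic started from a fraction $1/(1+\nu)$ of a population. For logistic push, then, thresholds are guaranteed exactly when the seed is at least about $4.53\%$ of that population.

\section{Heterogeneous Beliefs}\label{sec:het}

With one class, it was enough that the ratio of speeds never exceed its value below the threshold. With arbitrary beliefs, any rise in the ratio can make some class stop accessing. The relevant function is now
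\[
h(y)=yf(y).
\]
On an interval of positive viewcounts where $\sigma$ is constant, \eqref{eq:phase} gives
\begin{equation}\label{eq:logv}
(\log v_\theta)'=\frac{\mu_\theta^2f'(u_\theta)}{v_\theta^2}
=-\frac{\psi(u_\theta)}{(t_\theta v_\theta)^2},
\end{equation}
where $\psi(y)=-y^2f'(y)$.

\subsection{Construction of equilibria}

\begin{lemma}\label{lem:ratio}
Let $h$ be concave on $[0,L]$, and let $\sigma$ be a nondecreasing right-continuous step function. Take any two qualities $B,G$ with $b<g$. Where $B$ is alive:
\begin{itemize}
\item[i.] $t_G\le t_B$, so $G$ is alive;
\item[ii.] $R$ is nonincreasing between the jumps of $\sigma$;
\item[iii.] if $h$ is also nondecreasing on $[0,L]$, raising the value $\sigma(x)$ does not increase $R(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Delta=t_B-t_G$. Let $\sigma$ have jumps of size $a_j>0$ at the points $x_j$, counting $\sigma(0)>0$ as a jump at $0$. Integration by parts gives
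\begin{equation}\label{eq:parts}
\sigma(x)\Delta(x)=A_B(x)-A_G(x)+\sum_{x_j\le x}a_j\Delta(x_j).
\end{equation}
Up to the first jump, $u=w$ and so $\Delta\ge0$. Suppose that $\Delta\ge0$ up to $x_j$. By \eqref{eq:parts} and Lemma~\ref{lem:comp}, this persists until the next jump, and by continuity also at that jump. This proves i., and so $w\le u<L$. It also shows that $A_B-A_G\le\sigma\Delta$.

Next, $\psi(0)=0$ and $\psi'=-yh''\ge0$. Thus $\psi$ is nonnegative and nondecreasing on $[0,L]$. In particular $f'\le0$, so $h'\le f$. Therefore
\[
h(u)-h(w)\le F(u)-F(w)=\lambda(A_B-A_G)\le\lambda\sigma\Delta .
\]
Since $t_\theta v_\theta=h(u_\theta)+\lambda\sigma t_\theta$, this says that $t_Gv_G\le t_Bv_B$. Together with $\psi(u)\ge\psi(w)\ge0$ and \eqref{eq:logv}, it gives $(\log R)'\le0$.

For iii., at $x>0$ we have
\[
gf(u)=h(u)/t_G\ge h(w)/t_B=bf(w),
\]
and the outer inequality is clear at $x=0$. So $R\ge1$, and adding the same positive amount to both speeds cannot increase $R$.
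\end{proof}

\begin{lemma}\label{lem:suff}
Let $h$ be concave on $[0,L]$. Then every binary game of span $L$ has a threshold equilibrium. If $h$ is also nondecreasing on $[0,L]$, every game of span $L$ has a symmetric threshold equilibrium.
\end{lemma}
\begin{proof}
Divide the users into finitely many blocks, each within one class. Initially all blocks are inactive and never access. Starting from viewcount $0$, repeat the following step. Move to the least $x$, at or above the current viewcount, at which some inactive block has $D_i(x)\ge0$ under the current aggregate. Activate one such block by giving it the threshold $x$.

The least $x$ exists because $D_i$ is right-continuous and vanishes from $F(L)+\lambda\tau$ on. An activation at $x$ changes neither the phases on $[0,x]$ nor any $D_i$ on $[0,x)$. In the final profile, every block therefore has $D_i<0$ below its threshold. We need to control $D_i$ above it.

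\emph{Nondecreasing $h$.} Use the classes as blocks. Just before class $i$ is activated at $\beta$, we have $D_i(\beta)\ge0$. The final value of $D_i$ at any $x\ge\beta$ is reached from this one by finitely many moves of two kinds: raising $\sigma$ at the current viewcount, and advancing the viewcount with $\sigma$ constant.

A move multiplies $q_\theta$ by a factor $\kappa_\theta$. This is the old speed divided by the new one if $\theta$ is alive after the move, and $0$ otherwise. Lemma~\ref{lem:ratio}, applied to each pair of qualities, shows that $\kappa_\theta$ is nondecreasing in $\theta$. By Lemma~\ref{lem:sc}, each move preserves $D_i\ge0$. The profile is an equilibrium.

\emph{Binary games.} Label the users by $\xi\in[0,1]$ in order of decreasing odds, and use consecutive intervals of length at most $1/M$ as blocks. While $B$ is alive, a block is eligible exactly when $R$ is at most its odds. Afterwards all blocks are eligible. We may therefore activate the blocks in order, and the resulting threshold $\beta_M(\xi)$ is nondecreasing in $\xi$.

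The speeds of living qualities lie in a fixed compact subset of $(0,\infty)$. So an activation changes $R$ by at most $K/M$, with $K$ independent of $M$. Consider a block with odds $\rho$. While $B$ is alive, its own activation and every later one start from $R\le\rho$, and $R$ does not increase between activations. Thus $R\le\rho+K/M$ from its threshold until $B$ expires. By \eqref{eq:sign}, the function $D$ of user $\xi$ satisfies
\begin{equation}\label{eq:approx}
\begin{aligned}
D^M_\xi(x)&<0&&\text{for }x<\beta_M(\xi),\\
D^M_\xi(x)&\ge-K'/M&&\text{for }x\ge\beta_M(\xi),
\end{aligned}
\end{equation}
with $K'$ independent of $M$.

The functions $\beta_M$ are monotone and uniformly bounded. By Helly's selection theorem, a subsequence converges pointwise to some $\beta$. Their aggregates converge to the aggregate of $\beta$ outside a countable set. By \eqref{eq:cont} the phases converge, so $D^M_\xi\to D_\xi$ almost everywhere. Passing to the limit in \eqref{eq:approx} shows that $\beta(\xi)$ is a best response for every $\xi$.
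\end{proof}

\subsection{Counterexamples and characterization}

\begin{lemma}\label{lem:nec1}
If $h$ is not concave on $[0,L]$, some binary game with two classes and span $L$ has no threshold equilibrium.
\end{lemma}
\begin{proof}
Choose $w_0\in(0,L)$ with $h''(w_0)>0$. For $c>0$, take $x=x_0=F(w_0)+cw_0$ and $z=0$ in \eqref{eq:H}. Under $\sigma\equiv1$, \eqref{eq:logv} gives $(\log v_\theta)'(x_0)=(f'/H^2)(u_\theta)$. By \eqref{eq:dH},
\[
\Big(\frac{f'}{H^2}\Big)'=\frac1{yH^2}\Big(h''-\frac{2y(f')^2}{H}\Big).
\]
Since $H(w_0)=f(w_0)+c$, this is positive at $w_0$ for large $c$. Lemma~\ref{lem:real} then provides parameters with $R'(x_0)>0$. Choose $x_1<x_2$ near $x_0$, where both qualities are alive, and $\rho$ with $R(x_1)<\rho<R(x_2)$.

Give mass $\eta$ to a class with odds $\rho$, and mass $1-\eta$ to a class with odds above $g/b$. By Lemma~\ref{lem:comp}.ii, a threshold equilibrium has $\sigma\ge1-\eta$. If $\eta$ is small, \eqref{eq:cont} shows that under every such $\sigma$ the first class has $D>0$ near $x_1$ and $D<0$ near $x_2$. No threshold is a best response for that class.
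\end{proof}

\begin{lemma}\label{lem:nec2}
If $h$ is not nondecreasing on $[0,L]$, some binary game with two classes and span $L$ has no symmetric threshold equilibrium.
\end{lemma}
\begin{proof}
Choose $0<b<g<L$ with $h(g)<h(b)$, and let $\tau=L/g>1$. Let $R_0$ be the ratio of speeds under $\sigma\equiv\frac12$. Under this aggregate, at $x_0=\lambda/2$, both times $t_\theta$ are below $1$ and tend to $1$ as $\lambda\to\infty$. Hence $v_G-v_B\to h(g)-h(b)<0$ there. Fix $\lambda$ with $R_0(x_0)<1$.

Take two classes of mass $\frac12$, one with odds above $g/b$ and one with odds $\rho\in(R_0(x_0),1)$. In a symmetric threshold equilibrium the first plays $0$. The second plays some $\beta$, and $\beta\le x_0$, since otherwise it would refuse near $x_0$, where $D>0$.

Moreover $R_0(\beta)\ge\rho$. For $\beta>0$ this follows from $D\le0$ below $\beta$, and for $\beta=0$ from $R_0(0)>1$. The second class adds $\lambda/2$ to both speeds at $\beta$. As $\rho<1$, this gives $R(\beta)>\rho$. So $D<0$ just above $\beta$, a contradiction.
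\end{proof}

Lemmas~\ref{lem:suff}--\ref{lem:nec2} prove the following characterization.

\begin{thm}\label{thm:het}
Fix a push curve $F$ and a span $L$, and allow any finite number of classes.
\begin{itemize}
\item[i.] Every binary game has a threshold equilibrium if and only if $yf(y)$ is concave on $[0,L]$.
\item[ii.] Every game, with any finite number of qualities, has a symmetric threshold equilibrium if and only if $yf(y)$ is concave and nondecreasing on $[0,L]$.
\end{itemize}
In both cases, two qualities and two classes suffice for a counterexample.
\end{thm}

For the exponential curve, $h'=N(1-y)e^{-y}$ and $h''=N(y-2)e^{-y}$. This gives two sharp transitions within the model of~\cite{Alt}.

\begin{cor}
For $F(y)=N(1-e^{-y})$, all binary games with $g\tau=L$ have a symmetric threshold equilibrium if and only if $L\le1$. They all have a threshold equilibrium if and only if $L\le2$.
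\end{cor}

The linear curve and $\log(1+y)$ satisfy both conditions for all spans. A curve with $f'(0)>0$ fails both for every span, since $h''(0)=2f'(0)$.

The example in Lemma~\ref{lem:nec1} uses close push rates and a small class. When the push saturates, neither is needed.

\begin{prop}
Let $F$ be bounded, with $f(y)\to0$ as $y\to\infty$. Fix any $b<g$, $\lambda>0$ and $m\in(0,1)$. There is $\rho_0<1$ such that, for each $\rho\in(\rho_0,1)$ and all sufficiently large $\tau$, the following binary game has no threshold equilibrium: a class of mass $m$ has odds above $g/b$, and a class of mass $1-m$ has odds $\rho$.
\end{prop}
\begin{proof}
Under $\sigma\equiv m$ we have $X_\theta(t)=F(\mu_\theta t)+\lambda mt$. Along these trajectories, $t_B-t_G=(F(u)-F(w))/(\lambda m)$ is positive for $x>0$ and tends to $0$ as $x\to\infty$. Its derivative $1/v_B-1/v_G$ is thus negative at some $x_0>0$. Put $\rho_0=R(x_0)<1$. Take $\tau>t_B(x_0)$ so large that $\lambda m/(\lambda m+bf(b\tau))>\rho$.

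A threshold equilibrium has $\sigma\ge m$. Just below $X_B(\tau)$ we then have $R\ge\lambda m/(\lambda m+bf(w))>\rho$, so the second class has $D<0$ there. Almost all its thresholds are therefore at least $X_B(\tau)$. But then $\sigma=m$ below $X_B(\tau)$, and this class refuses near $x_0$, where $D>0$.
\end{proof}

Once both push campaigns have saturated, good and bad contents move at almost the same speed. A viewcount that both can reach then says almost nothing, and a mildly pessimistic user refuses at it. She may still accept at a lower count, where only the good content has slowed down.

\section{Bursty Push}\label{sec:burst}

We now measure how badly thresholds can fail in a basic game. Define the \emph{loss} and the \emph{gap} of an aggregate by
\begin{align*}
\ell(\sigma)&=\int_0^\infty\big(\pi_G(1-\sigma)q_G+\pi_B\sigma q_B\big)\,dx,\\
\Gamma(\sigma)&=\int_0^\infty(D^+-\sigma D)\,dx .
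\end{align*}
The loss is the amount by which the average utility falls short of the full-information utility $\pi_G\tau$. The gap is the average gain from switching to a best response. Its integrand is nonnegative, and $\Gamma=0$ exactly at equilibria. Since $D^+=\pi_Gq_G-\min\{\pi_Gq_G,\pi_Bq_B\}$,
\begin{equation}\label{eq:gap}
\Gamma(\sigma)=\ell(\sigma)-\int_0^\infty\min\{\pi_Gq_G,\pi_Bq_B\}\,dx .
\end{equation}

Our lower bounds use a push that arrives in bursts, a pattern familiar from popularity data~\cite{Rat}. Fix any $b<g$ and an integer $n\ge\max\{2,b/(g-b)\}$. Set
\[
\tau=\frac nb,\qquad\lambda=\frac b{4n},\qquad\delta=\frac{\lambda}{gn}=\frac b{4gn^2}.
\]
Let $f\ge\delta$ be smooth and $1$-periodic, with $\int_0^1f=1$ and with $f=\delta$ on the \emph{plateaus} $[j,j+1-\delta]$, $j=0,1,\dots$. The intervals between plateaus are the \emph{bursts}. We write $\mathcal G_n$ for the basic game with these data and a belief to be specified.

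\begin{lemma}\label{lem:lock}
In $\mathcal G_n$, under any aggregate, the following hold on $J=[0,X_B(\tau))$:
\begin{itemize}
\item[i.] $0\le u-w<1$, and $G$ is alive;
\item[ii.] if $u$ and $w$ both lie on plateaus, then $0\le A_B-A_G\le1/(gn)$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:comp},
\[
0\le F(u)-F(w)\le\lambda A_B\le\lambda\tau=\tfrac14 .
\]
As $F(w+1)=F(w)+1$, we get $u<w+1<n+1\le g\tau$, which proves i. A burst raises $F$ by more than $\frac14$, so in ii.\ the two phases lie on the same plateau. Then $\lambda(A_B-A_G)=F(u)-F(w)\le\delta$.
\end{proof}

\subsection{Distance from equilibrium}

Lemma~\ref{lem:lock} says that both qualities can be slow at the same viewcount only if they have collected almost equally many pull views. Under a nearly constant positive $\sigma$, the bad content collects them faster per period. After a few periods, almost all the time of the two qualities is spent at different viewcounts, and a deviating user can tell them apart. This is the idea behind the next bound.

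\begin{thm}\label{thm:gap}
Fix $b<g$.
\begin{itemize}
\item[i.] In every basic game, some common threshold has $\Gamma\le b\tau/(b+2g)$.
\item[ii.] In $\mathcal G_n$ with $\pi_B=b/(b+2g)$, for every $k\ge1$, every profile of $k$-threshold policies has
\[
\Gamma\ge\frac{b\tau}{b+2g}\Big(1-6\,\frac{g+b}{g-b}\Big(\frac kn\Big)^{1/3}\Big).
\]
\end{itemize}
\end{thm}
\begin{proof}
i. The threshold $0$ has $\Gamma\le\ell=\pi_B\tau$. The threshold $F(b\tau)$ has $\ell=\pi_G\tau b/g$. Below it $q_G=(b/g)q_B$, so \eqref{eq:gap} gives $\Gamma=(\pi_Gb/g-\pi_B)^+\tau$. Use the first if $\pi_B\le b/(b+2g)$, and the second otherwise.

ii. Put $c=1/(b+2g)$ and $\varepsilon=(k/n)^{1/3}$, so that $n\varepsilon\ge1$. On $J$ we have $D=c(2u'-w')$. We may assume $\varepsilon\le\min\{\frac12,\frac{g-b}{2b}\}$, since otherwise the claimed bound is negative.

The aggregate has total variation at most $k$. Cutting where its cumulative variation crosses a multiple of $\varepsilon^2$ divides $J$ into at most $k/\varepsilon^2+1\le2n\varepsilon$ intervals. On each such interval $I$, we have $a\le\sigma\le a+\varepsilon^2$ with $a=\inf_I\sigma$. Let $W=\int_Iw'$. By Lemma~\ref{lem:lock}, $\int_Iu'\ge W-1$. We claim that
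\begin{equation}\label{eq:claim}
\frac1c\int_I(D^+-\sigma D)\ge(1-2\varepsilon)W-2-\frac{6b}{g-b}.
\end{equation}

If $a<\varepsilon$, then $\sigma\le2\varepsilon$ on $I$, so $D^+-\sigma D\ge(1-2\varepsilon)D$. Also $\int_ID\ge c(W-2)$, and \eqref{eq:claim} follows.

If $a\ge\varepsilon$, write
\[
\frac{D^+-\sigma D}c=\sigma w'+2(1-\sigma)u'-\min\{2u',w'\}.
\]
The integral of the first two terms is at least
\[
aW+(1-a-\varepsilon^2)^+(W-1)\ge(1-\varepsilon^2)W-1 .
\]
Over the set where $u$ or $w$ lies in a burst, the integral of the minimum is at most $2(n+1)\delta+n\delta\le1$.

Let $E\subseteq I$ be the remaining set, where both phases lie on plateaus. Take $x_1<x_2$ in $E$ and put $\omega=w(x_2)-w(x_1)$. Between these points $A_B$ grows by at least $a\omega/b$, and $A_G$ grows by at most $(a+\varepsilon^2)(\omega+1)/g$. By Lemma~\ref{lem:lock}.ii,
\[
\frac{a\omega}b-\frac{(a+\varepsilon^2)(\omega+1)}g\le\frac1{gn}.
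\]
Multiply by $g/a$ and use $a\ge\varepsilon\ge1/n$. This gives $\omega(g/b-1-\varepsilon)\le2+\varepsilon$, hence $\omega\le6b/(g-b)$. Therefore $\int_Ew'\le6b/(g-b)$, which completes the proof of \eqref{eq:claim}.

The values $W$ add up to $n$. Summing \eqref{eq:claim} over the intervals gives
\[
\Gamma\ge cn\Big(1-2\varepsilon-2\varepsilon\Big(2+\frac{6b}{g-b}\Big)\Big).
\]
Since $n=b\tau$, this is the stated bound.
\end{proof}

For every fixed $k$, the worst case over basic games with rates $b<g$ of the smallest gap per unit of lifetime is thus exactly $b/(b+2g)$. The supremum over the rates is $1/3$. Although an equilibrium with finitely many thresholds always exists (Lemma~\ref{lem:exist}), a million thresholds per user give the same worst-case guarantee as one common threshold.

\subsection{Loss of the users}

The same games show what users give up by adopting thresholds, even if a planner chooses the thresholds for them.

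\begin{thm}\label{thm:loss}
Fix $b<g$.
\begin{itemize}
\item[i.] In every basic game, every profile has
\[
\ell\ge\frac bg\min\{\pi_G,\pi_B\}\,\tau,
\]
and some common threshold has $\ell\le\min\{\pi_Gb/g,\pi_B\}\,\tau$.
\item[ii.] In $\mathcal G_n$ with $\rho>g/b$, for every $k\ge1$, every profile of $k$-threshold policies has $\ell\ge(1-k/n)\pi_B\tau$. Every equilibrium has
\[
\ell\le\frac bg\Big(\pi_B\Big(1+\frac1n\Big)^2+\frac1{4n^2}\Big)\tau .
\]
\end{itemize}
\end{thm}
\begin{proof}
i. At $x=X_G(b\tau/g)$ we have $w\le u=b\tau$, so $t_B(x)\le\tau$. Since $A_B\ge A_G$,
\[
\ell\ge\pi_G(t_G-A_G)+\pi_BA_B\ge\min\{\pi_G,\pi_B\}\,t_G ,
\]
where all terms are evaluated at $x$ and $t_G=b\tau/g$. The upper bound comes from the two thresholds used in Thm.~\ref{thm:gap}.i.

ii. Since $\pi_G/g>\pi_B/b$,
\begin{align*}
\ell&\ge\frac{\pi_B}b\int_J\big((1-\sigma)u'+\sigma w'\big)\\
&=\frac{\pi_B}b\Big(n+\int_J(1-\sigma)(u-w)'\Big).
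\end{align*}
Each user refuses on at most $k$ subintervals of $J$. The integral of $(u-w)'$ over any of them is at least $-1$, by Lemma~\ref{lem:lock}.i. Averaging over users shows that the last integral is at least $-k$. This proves the first bound.

Now take an equilibrium, so that $\ell=\int\min\{\pi_Gq_G,\pi_Bq_B\}$ by \eqref{eq:gap}. The integrand vanishes outside $J$. The good content spends time at most $\delta\tau$ in bursts, so the viewcounts where $u$ lies in a burst contribute at most $\delta\tau$.

At the other viewcounts of $J$, we have $v_G=g\delta+\lambda\sigma\le(g/b)v_B$. Thus $D>0$ there, and $\sigma=1$ almost everywhere. It follows that
\[
q_B\le\frac1\lambda=\Big(1+\frac{g\delta}\lambda\Big)q_G=\Big(1+\frac1n\Big)q_G .
\]
Finally, $\int_Jq_G\le(n+1)/g$ by Lemma~\ref{lem:lock}.i. Hence $\ell\le\delta\tau+\pi_B(1+1/n)(n+1)/g$, which is the second bound.
\end{proof}

By part i., the best common threshold is always within a factor $g/b$ of the smallest possible loss. Part ii.\ shows that this factor is tight for any fixed number of thresholds. In these games equilibria exist by Lemma~\ref{lem:exist}, and all of them approach the universal lower bound as $n\to\infty$.

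\section{Related Works}\label{sec:rel}

The closest work is~\cite{Alt}. We take from it the push and pull dynamics, the utility, and the two extremal thresholds $0$ and $F(b\tau)$. The comparison of $\rho$ with a ratio of speeds also appears in its best-response calculations. That paper describes sets of equilibria for particular curves, while we characterize the curves for which existence is guaranteed. The follow-up~\cite{DRA} finds threshold strategies in a different game, played by providers who pay to accelerate their contents.

That rational inference from a count can be non-monotone is known in queueing. Debo, Parlour and Rajan~\cite{DPR} show that uninformed customers may join at queue lengths on both sides of a ``hole''. Debo and Veeraraghavan~\cite{DV} find non-monotone joining when service value and service time are correlated. These models have stationary queues and waiting costs. In ours the count only grows and there is no congestion. The holes come from the shape of the push curve, and their number can be arbitrarily large in every equilibrium.

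In social learning, Banerjee~\cite{Ban} studies inference from the time at which a rumor arrives. Guarino, Harmgart and Huck~\cite{GHH} consider agents who see only the number of earlier adopters, and Monz\'on and Rapp~\cite{MR} agents who are unsure of their position. Recently, Anti\'c and Pei~\cite{AP} showed that all steady-state equilibria are cutoff strategies in a model where agents count adoptions among a fixed number of recent predecessors. To our knowledge, this literature gives neither necessary and sufficient conditions on a diffusion curve for threshold equilibria nor tight bounds on their failure.

Two tools in Lemma~\ref{lem:suff} are standard: the likelihood ratio argument of Karlin and Rubin~\cite{KR}, and the passage to a limit of monotone strategies by Helly's theorem, as in Athey~\cite{Ath}. Here the likelihood ratio is generated by the users' own actions, and its monotonicity is supplied by Lemma~\ref{lem:ratio}.

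\section{Conclusions}\label{sec:concl}

We found the exact range of smooth push curves over which the game of~\cite{Alt} guarantees threshold behavior against arbitrary viewcount policies. A common belief tolerates growth up to quadratic. Heterogeneous beliefs require much more, and exclude the exponential model at long lifetimes. For two qualities and a common belief, bursty curves give tight worst-case bounds on both the distance from equilibrium and the loss, for any fixed number of thresholds.

Our results concern the fluid model with a fixed lifetime, in which quality rescales time along one curve and users see only the viewcount. One case remains open within it. With three or more qualities and several classes, we do not know whether concavity of $yf(y)$ alone guarantees a threshold equilibrium when users of one class may choose different thresholds.

\begin{thebibliography}{99}

\bibitem{Gran}
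M.~Granovetter, ``Threshold models of collective behavior,'' \emph{American Journal of Sociology}, vol.~83, no.~6, 1978.

\bibitem{Alt}
E.~Altman, F.~De~Pellegrini, R.~El-Azouzi, D.~Miorandi, and T.~Jimenez, ``Emergence of equilibria from individual strategies in online content diffusion,'' arXiv:1212.6856, 2012.

\bibitem{KR}
S.~Karlin and H.~Rubin, ``The theory of decision procedures for distributions with monotone likelihood ratio,'' \emph{Annals of Mathematical Statistics}, vol.~27, no.~2, 1956.

\bibitem{Bass}
F.~M.~Bass, ``A new product growth for model consumer durables,'' \emph{Management Science}, vol.~15, no.~5, 1969.

\bibitem{Rat}
J.~Ratkiewicz, S.~Fortunato, A.~Flammini, F.~Menczer, and A.~Vespignani, ``Characterizing and modeling the dynamics of online popularity,'' \emph{Physical Review Letters}, vol.~105, 158701, 2010.

\bibitem{DRA}
F.~De~Pellegrini, A.~Reiffers, and E.~Altman, ``Differential games of competition in online content diffusion,'' arXiv:1312.0650, 2013.

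\bibitem{DPR}
L.~Debo, C.~Parlour, and U.~Rajan, ``Signaling quality via queues,'' \emph{Management Science}, vol.~58, no.~5, 2012.

\bibitem{DV}
L.~Debo and S.~Veeraraghavan, ``Equilibrium in queues under unknown service times and service value,'' \emph{Operations Research}, vol.~62, no.~1, 2014.

\bibitem{Ban}
A.~V.~Banerjee, ``The economics of rumours,'' \emph{Review of Economic Studies}, vol.~60, no.~2, 1993.

\bibitem{GHH}
A.~Guarino, H.~Harmgart, and S.~Huck, ``Aggregate information cascades,'' \emph{Games and Economic Behavior}, vol.~73, no.~1, 2011.

\bibitem{MR}
I.~Monz\'on and M.~Rapp, ``Observational learning with position uncertainty,'' \emph{Journal of Economic Theory}, vol.~154, 2014.

\bibitem{AP}
N.~Anti\'c and H.~Pei, ``Informative imitation,'' arXiv:2610.25539, 2026.

\bibitem{Ath}
S.~Athey, ``Single crossing properties and the existence of pure strategy equilibria in games of incomplete information,'' \emph{Econometrica}, vol.~69, no.~4, 2001.

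\end{thebibliography}

\end{document}
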